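# How Often and How Far the Cross Validated Solution of Kernel Quantile Regression Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

When the regularization parameter of kernel quantile regression is cross validated separately for every quantile, the selected value is a discontinuous function of the quantile. We determine how often and how far it jumps, for kernels of finite rank and samples of size $n$. Provided an appreciable penalty is selected at some quantile, the number of jumps of size at least $k$ is $n^{1+o(1)}/\sqrt k$, from $k=1$ up to a cutoff at $n^{1/3+o(1)}$. As a consequence, the total amount by which the estimated quantile function *decreases* is $n^{1/6+o(1)}$. This diverges although the estimate is uniformly consistent, whereas it is at most polylogarithmic when all quantiles share one regularization parameter. We also show that cross validated quantiles cross at levels up to $n^{-2/3+o(1)}$ apart, and no further.

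## 1. Introduction

In quantile regression we use an i.i.d. *training sample* $(x_1,y_1),\dots,(x_n,y_n)$ to estimate the quantiles of $Y$ given $X$. Kernel quantile regression (KQR) does so by penalized minimization of the loss $L_\tau(r)=r(\tau-1\{r<0\})$. We consider kernels of finite rank, $K(x,x')=\phi(x)^T\phi(x')$, such as linear and polynomial kernels. With $z=z(x)=(1,\phi(x))\in\mathbb R^d$, $d\ge2$, and $D=\mathrm{diag}(0,1,\dots,1)$, the problem is

$$\hat\beta(\tau,\lambda)=\arg\min_\beta\sum_{i=1}^nL_\tau(y_i-z_i^T\beta)+\frac\lambda2\beta^TD\beta. \tag{1}$$

The solution is unique and continuous in $\lambda>0$ unless $n\tau$ is an integer, and we omit those finitely many quantiles. It can be followed exactly as $\lambda$ varies (Li et al., 2007) or as $\tau$ varies (Takeuchi et al., 2009).

Given an independent *validation sample* of size $N$, cross validation solves the bi-level problem

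$$\lambda^*(\tau)=\arg\min_{\lambda_{\min}\le\lambda\le\lambda_{\max}}\sum_{j=1}^NL_\tau\big(\tilde y_j-\tilde z_j^T\hat\beta(\tau,\lambda)\big) \tag{2}$$

and reports $f^*(\tau)(x)=z^T\hat\beta(\tau,\lambda^*(\tau))$. We take the smallest minimizer, and allow any non-random range with $0<\lambda_{\min}\le1$ and $n\le\lambda_{\max}<\infty$.

Rosset (2009) showed how to compute $f^*(\tau)$ for all $\tau$ in one run. He observed that, since (2) is not convex, $\lambda^*(\tau)$ jumps between local minima, and his algorithm is designed to catch these jumps. Here we treat them as a property of the estimator. How many are there, how large are they, and what do they do to the estimated conditional distribution?

The *size* of a jump at $\tau$ is the oscillation of $\lambda^*$ at $\tau$. Let $J_n(k)$ count the jumps of size at least $k$ in a fixed interval of quantiles. Our main result (Theorem 9) is that, when cross validation selects an appreciable penalty somewhere,

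$$J_n(k)=n^{1+o(1)}k^{-1/2}\qquad\text{for }1\le k\le n^{1/3-\varepsilon},$$

while no jump exceeds $n^{1/3}$ by more than a polylogarithmic factor. The effect on quantile crossing is as follows (Corollaries 10 and 11).

| | One $\lambda$ for all quantiles | Cross validated $\lambda^*(\tau)$ |
|---|---|---|
| Total decrease of the estimated quantile function | at most $(\log n)^C$ | $n^{1/6+o(1)}$ |
| Largest distance between two levels that cross | at most $(\log n)^C/n$ | $n^{-2/3+o(1)}$ |

The exponents have a heuristic explanation. After rescaling, the validation loss at $\lambda^*+h$ resembles $h^2$ plus $\sqrt n$ times a random walk in $h$. The two terms balance at $h=n^{1/3}$. The minimum of a random walk is nearly tied with a point $k$ or more steps away with probability about $k^{-1/2}$, and a change of $1/n$ in $\tau$ can reverse a near tie. This is not a proof, because the walk is evaluated along a path which itself depends on the walk. Our proofs instead perturb the training responses so as to move the path in a prescribed way.

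The closest earlier statement is in Section 4.1 of Rosset (2009), which anticipates, without proof, about $n\log n$ order changes among the candidate optima when $N$ is comparable to $n$. Jump sizes are not considered there. Without a penalty, Portnoy (1991) bounded the number of breakpoints in $\tau$ by $O_p(n\log n)$, and Neocleous and Portnoy (2008) proved monotonicity on suitable grids of quantiles. For a single smooth loss, tuned penalties have been studied asymptotically by Mu et al. (2021) and Dæhlen et al. (2026), and multiple local minima by Stephenson et al. (2021). None of these results describes how a global optimum moves with the loss.

The cube root arises as in Kim and Pollard (1990). Tails of order $k^{-1/2}$ are familiar for minimizers in Brownian landscapes (Groeneboom, 1989; Le Doussal and Wiese, 2009). We borrow the idea of proving anti-concentration by a small change of measure from Chatterjee (2019), and the focus on the gap between competing optima from Beier and Vöcking (2006).

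Section 2 describes the solutions of (1) locally. Section 3 studies near ties in (2), and Section 4 turns them into a count of jumps. Section 5 treats quantile crossing, larger validation samples and an example.

## 2. Local Behavior of the Solution Paths

Fix a compact interval $I\subset(0,1)$ of positive length. We assume that $N/n$ is bounded away from zero and infinity, and that:

- **A1.** $z$ is bounded, and $P(z^T\xi=0)=0$ for every $\xi\ne0$.
- **A2.** The conditional distribution function $F(y|x)$ has a density $p(y|x)$ which is bounded, Lipschitz in $y$, and bounded away from zero on bounded sets of $y$, all uniformly in $x$.

The population coefficient $\beta_\tau$ is the unique solution of $\mathbb E[zF(z^T\beta|X)]=\tau\mathbb Ez$. Define

$$H=\mathbb E[p(z^T\beta_\tau|X)zz^T],\qquad a=\frac{d\beta_\tau}{d\tau}=H^{-1}\mathbb Ez,\qquad v=-H^{-1}D\beta_\tau,\qquad\kappa=v^THv.$$

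These are Lipschitz in $\tau\in I$, and $H$ is positive definite. Our last assumption says that the population fits are not constant and do not cross.

- **A3.** For $\tau\in I$ we have $D\beta_\tau\ne0$, and $z^Ta\ge c>0$ for all $x$.

The second part is automatic if the model is correctly specified, since then $z^Ta=1/p(z^T\beta_\tau|x)$. We do not require correct specification.

Throughout, $n$ is large, $\ell=\log n$, and $c,C$ are positive constants. We write $\tilde O(r)$ for a quantity bounded by $\ell^Cr$. A quantity is *negligible*, written negl, if it is $O(n^{-q})$ for every $q$, uniformly in its parameters. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We use Bernstein's inequality in this form: a sum of independent centered vectors in $\mathbb R^d$, each bounded by $r$ and with total variance at most $\sigma^2$, has norm at most $\ell^{0.6}\sigma+\ell^{1.2}r$ w.o.p.

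It is convenient to rescale by $n$. Put $t=n\tau$, $\gamma_t=n\beta_\tau$ and $\gamma(t,\lambda)=n\hat\beta(\tau,\lambda)$. Each observation defines a hyperplane $\{\gamma:z^T\gamma=ny\}$. Let

$$S(\gamma)=\sum_iz_i1\{ny_i\le z_i^T\gamma\},\qquad\tilde S(\gamma)=\frac nN\sum_j\tilde z_j1\{n\tilde y_j\le\tilde z_j^T\gamma\},$$

and let $W=S-\mathbb ES$ and $\tilde W=\tilde S-\mathbb E\tilde S$. Write $\bar z$ and $\bar z_{\rm val}$ for the two sample means of $z$. By A2,

$$\mathbb ES(\gamma_t+\xi)=\mathbb E\tilde S(\gamma_t+\xi)=t\,\mathbb Ez+H\xi+O(|\xi|^2/n). \tag{3}$$

Call the data *regular* if, for all $|\gamma|,|\gamma'|\le n^2$:

- at most $\ell^2$ training hyperplanes pass within distance $\sqrt d$ of $\gamma$;
- $|W(\gamma)-W(\gamma')|\le\ell^2\sqrt{1+|\gamma-\gamma'|}$ and $|W(\gamma)|+n|\bar z-\mathbb Ez|\le\ell^2\sqrt n$;
- the same statements hold for the validation sample, with hyperplanes counted with weight $n/N$.

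The data are regular w.o.p. Indeed, a hyperplane meets a given ball of radius $r$ with probability $O(r/n)$. Bernstein's inequality therefore gives all the bounds, with room to spare, on $\mathbb Z^d$, and the hyperplane count extends them to other points.

The following is a representation of the familiar Bahadur type (Koenker, 2005). Put $\bar\lambda=\ell^3\sqrt n$, and evaluate $H,a,v$ at level $t$.

**Lemma 1** *Let the data be regular and $\lambda\le\bar\lambda$. Then $|\gamma(t,\lambda)-\gamma_t|\le C(\ell^2\sqrt n+\lambda)$. If $|t'-t|\le\sqrt n$, then $\gamma=\gamma(t',\lambda)$ satisfies*

$$H(\gamma-\gamma_t)+W(\gamma)=t(\bar z-\mathbb Ez)+H\{(t'-t)a+\lambda v\}+\tilde O(1). \tag{4}$$

*Any two such solutions satisfy*

$$\gamma(t'+g,\lambda+h)-\gamma(t',\lambda)=ga+hv+\tilde O\big(\sqrt{1+|g|+|h|}\big). \tag{5}$$

**Proof** The vector $S(\gamma)-t\bar z+\lambda D\gamma/n$ is a subgradient of (1) at $\gamma/n$. For $\gamma=\gamma_t+\xi$ with $|\xi|\le n$, it equals $H\xi+O(|\xi|^2/n+\ell^2\sqrt n+\lambda)$. It thus points outward on the sphere $|\xi|=C(\ell^2\sqrt n+\lambda)$, which proves the first claim.

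At the minimizer this subgradient is $O(\ell^2)$, because it differs from the zero subgradient only through interpolated observations. Apply this at level $t'$ and use (3). Replacing $\lambda D\gamma/n$ by $-\lambda Hv$ and $(t'-t)\bar z$ by $(t'-t)Ha$ costs $\tilde O(1)$, and gives (4).

Subtracting two instances of (4), the difference $\xi$ in (5) satisfies $\xi=ga+hv+\tilde O(\sqrt{1+|\xi|})$. This implies (5). ■

## 3. Near Ties in the Bi-level Problem

A jump can occur only where two values of $\lambda$ have almost the same validation loss. We first make this precise, and then show that such near ties are rare.

### 3.1 The Validation Loss

Let $U_t(\gamma)=\frac nN\sum_jL_\tau(n\tilde y_j-\tilde z_j^T\gamma)$ and $V_t(\lambda)=U_t(\gamma(t,\lambda))$. Problem (2) minimizes $V_t$. Denote its solution by $\lambda_t^*$, and put $\gamma_t^*=\gamma(t,\lambda_t^*)$.

The convex function $U_t$ has subgradient $G_t(\gamma)=\tilde S(\gamma)-t\bar z_{\rm val}$. On regular data, and for points within $\tilde O(\sqrt n)$ of $\gamma_t$, (3) gives $G_t=\tilde O(\sqrt n)$ and

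$$\begin{aligned}G_t(\gamma+\xi)&=G_t(\gamma)+H\xi+\tilde O\big((1+|\xi|)^{1/2}\big),\\ U_t(\gamma+\xi)&=U_t(\gamma)+G_t(\gamma)^T\xi+\tfrac12\xi^TH\xi+\tilde O\big((1+|\xi|)^{3/2}\big).\end{aligned} \tag{6}$$

For $\lambda,\lambda+h\le\bar\lambda$, write $\gamma=\gamma(t,\lambda)$, $\gamma'=\gamma(t,\lambda+h)$ and $G=G_t(\gamma)$. Then (4)–(6) give

$$V_t(\lambda+h)-V_t(\lambda)=hG^Tv+\frac\kappa2h^2-G^TH^{-1}\{W(\gamma')-W(\gamma)\}+\tilde O\big(|G|+(1+|h|)^{3/2}\big). \tag{7}$$

The natural unit for differences in loss is therefore $\Gamma_t=1+|G_t(\gamma_t^*)|$. We also define

$$\Delta_t=G_t(\gamma_t)-S(\gamma_t)+t\bar z,\qquad\lambda_t^0=-v^T\Delta_t/\kappa.$$

On regular data both are $O(\ell^2\sqrt n)$, and both change by $\tilde O(\sqrt{1+|t'-t|})$ between levels $t$ and $t'$.

**Lemma 2** *On regular data:*

*(a) Every $\lambda$ with $V_t(\lambda)\le\min V_t+n$ is $O(\ell^2\sqrt n)$.*

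*(b) If $\lambda_t^*+h\le\bar\lambda$, then $V_t(\lambda_t^*+h)-\min V_t\ge ch^2-\tilde O(\Gamma_t\sqrt{1+|h|})$.*

*(c) If $|t'-t|\le1$, then $V_t(\lambda_{t'}^*)\le\min V_t+\tilde O(\Gamma_t)$.*

*(d) $\lambda_t^*=\max(\lambda_t^0,0)+\tilde O(n^{1/3})$ and $\Gamma_t\ge|e_1^T\Delta_t|-\tilde O(n^{1/4})$.*

**Proof** (a) For $|\xi|\le n$, integrating $G_t$ gives

$$U_t(\gamma_t+\xi)-U_t(\gamma_t)=\tfrac12\xi^TH\xi+O(|\xi|^3/n+\ell^2\sqrt n|\xi|).$$

At $\gamma(t,1)$ this is $O(\ell^4n)$. By convexity, every $\lambda$ in (a) has $|\gamma(t,\lambda)-\gamma_t|=O(\ell^2\sqrt n)$. The subgradient bound in the proof of Lemma 1 then gives $\lambda|D\gamma(t,\lambda)/n|=O(\ell^2\sqrt n)$, and A3 applies.

(b) The left side is at least $V_t(\lambda_t^*+h)-2V_t(\lambda_t^*+h/2)+V_t(\lambda_t^*)$. Expand this by (7). The linear terms cancel.

(c) The function $U_{t'}-U_t$ is affine with bounded gradient, and $\gamma(t',\lambda)-\gamma(t,\lambda)=\tilde O(1)$. So at $\lambda_t^*+h$, the difference $V_{t'}-V_t$ is a constant plus $\tilde O(\Gamma_t+|h|)$. For $h=\lambda_{t'}^*-\lambda_t^*$ we get $V_t(\lambda_{t'}^*)-\min V_t\le\tilde O(\Gamma_t+|h|)$. Part (b) now forces $|h|=\tilde O(\Gamma_t^{2/3})$.

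(d) By (4) and (6), $G_t(\gamma(t,\lambda))=\Delta_t+\lambda Hv+\tilde O(n^{1/4})$. The second claim follows because $e_1^THv=-e_1^TD\beta_\tau=0$. For the first, use (7) at $\lambda=\max(\lambda_t^0,\lambda_{\min})$ with $h=\lambda_t^*-\lambda$. Since $h(\lambda-\lambda_t^0)\ge0$, we obtain

$$\tfrac\kappa2h^2\le\tilde O\big(n^{1/4}|h|+\sqrt{n(1+|h|)}+(1+|h|)^{3/2}\big),$$

so $h=\tilde O(n^{1/3})$. ■

Fix a small $\delta>0$ and put $\eta=n^\delta$. Exponents in expressions $\eta^{O(1)}$ will depend only on $d$. Define the sets of near minimizers

$$M_t(r)=\{\lambda:V_t(\lambda)\le\min V_t+r\Gamma_t\},\qquad M_t=M_t(\eta),\qquad R_t=\operatorname{diam}M_t.$$

On regular data, (c) shows that $\lambda_{t'}^*\in M_t$ for $|t'-t|\le1$. By (b),

$$R_t\ge\eta^2\quad\Longrightarrow\quad R_t=\tilde O(\Gamma_t^{2/3})\ \text{ and }\ R_t\le\Gamma_t^{0.7}. \tag{8}$$

In particular $R_t=\tilde O(n^{1/3})$.

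### 3.2 Perturbing the Training Responses

Fix $t$. The identity $e_1^THv=0$ and A1 show that $z^Tv$ takes both signs with positive probability. By A1 and compactness of $I$, there is $c_0>0$ such that the sets $\mathcal A_\pm=\{z:\pm z^Tv\ge c_0\}$ satisfy

$$\Sigma_\pm:=\mathbb E[zz^T1\{z\in\mathcal A_\pm\}]\succeq c_0\,\mathrm{Id}.$$

A *bump* is a function

$$(x,y)\mapsto z^T\Sigma_\sigma^{-1}Hu\;1\{z\in\mathcal A_\sigma\}\;\chi\!\left(\frac{ny-z^Tm}{w\,z^Tv}\right).$$

It has a sign $\sigma$, a direction $u\in\{\pm e_1,\dots,\pm e_d\}$, a width $w\in[\eta^4,n^{0.4}]$, and a center $m$ with $|m-\gamma_t|\le n^{0.505}$. Its profile $\chi$ is a fixed, compactly supported Lipschitz function with values in $[0,1]$.

Let $\psi$ be a sum of a bounded number of bumps of width $w$. For integers $0\le s\le\ell^{0.2}\sqrt w$, put $F_s=F-s\psi/n$. This is a conditional distribution function with density $(1+s\theta)p$, where

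$$|\theta|\le C/w,\qquad P(\theta\ne0)\le Cw/n,\qquad\mathbb E[\theta|X]=0.$$

Define $y_i^s$ by $F_s(y_i^s|x_i)=F(y_i|x_i)$. Let $\omega_s$ be the data with the training responses replaced by $y_i^s$, so that $\omega_0$ is the original data. A superscript $s$ marks a quantity computed from $\omega_s$, with centering always under the original law.

**Lemma 3** *For every function $0\le\varphi\le n$ of the data,*

$$\mathbb E\varphi(\omega_s)\le n^{o(1)}\mathbb E\varphi(\omega_0)+\mathrm{negl},$$

*and the same holds with $\omega_s$ and $\omega_0$ exchanged. In particular, $\omega_s$ is regular w.o.p.*

**Proof** The likelihood ratio is $\Lambda=\prod_i(1+s\theta_i)$. By Bernstein's inequality, w.o.p. $|\sum\theta_i|\le C\ell^{0.6}/\sqrt w$ and $\sum\theta_i^2\le C/w$. Then $|\log\Lambda|\le C\ell^{0.8}=o(\log n)$. Also $\mathbb E\Lambda^2\le\exp(Cs^2/w)=n^{o(1)}$, so by Cauchy–Schwarz the exceptional event is negligible under both laws. ■

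The perturbation moves the solutions of (1) along the vector field

$$b(\gamma)=H^{-1}\mathbb E[z\,\psi(X,z^T\gamma/n)].$$

This field is bounded and $C/w$-Lipschitz. For a single bump, $b(m+hv)=\chi(h/w)u$. On regular data, (5) shows that a bump contributes nothing to $b(\gamma(t',\lambda))$ if, for some $\lambda_1\le\bar\lambda$,

$$|\lambda-\lambda_1|\ge C\big(w+|\gamma(t',\lambda_1)-m|\big). \tag{9}$$

**Lemma 4** *W.o.p. the following holds for all $s\ne s'$, at every level within $\sqrt n$ of $t$. Put $r=s'-s$, and let $\lambda^*$, $G$ and $\Gamma$ be the minimizer, the validation subgradient there, and the unit of loss for $\omega_s$. Then $\gamma^{s'}(\lambda)-\gamma^s(\lambda)=\tilde O(|r|)$ for $\lambda\le\bar\lambda$. If $w\le\Gamma^{0.7}$, then on the window $|\lambda-\lambda^*|\le\Gamma^{3/4}$,*

$$V^{s'}(\lambda)=V^s(\lambda)+rG^Tb+\tilde O(\Gamma\sqrt{|r|}), \tag{10}$$

*where $b$ may be evaluated at either $\gamma^s(\lambda)$ or $\gamma^{s'}(\lambda)$. This window contains $M^s(\eta^{3/2})$ and $M^{s'}(\eta^{3/2})$, and $\Gamma^{s'}=(1+o(1))\Gamma$.*

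**Proof** Each summand of $S^{s'}(\gamma)-S^s(\gamma)$ is nonzero with probability $O(|r|/n)$, and the sum has mean $-rHb(\gamma)$. Bernstein's inequality on $\mathbb Z^d$ and regularity of both samples give, w.o.p.,

$$W^{s'}(\gamma)-W^s(\gamma)=-rHb(\gamma)+\tilde O(\sqrt{|r|})\qquad(|\gamma|\le n^2).$$

Subtract (4) for the two samples. With $\xi=\gamma^{s'}(\lambda)-\gamma^s(\lambda)$, we get $\xi=rb(\gamma^s(\lambda))+\tilde O(\sqrt{|r|+|\xi|})$. Hence $\xi=rb+\tilde O(\sqrt{|r|})$. Changing the point at which $b$ is evaluated costs $\tilde O(r^2/w)=\tilde O(1)$.

For $\lambda=\lambda^*+h\le\bar\lambda$, (6) now gives

$$V^{s'}(\lambda)-V^s(\lambda)=rG^Tb+\tilde O\big(\Gamma\sqrt{|r|}+|rh|+r^2\big).$$

Since $|r|\le\ell\,\Gamma^{0.35}$, this is (10) when $|h|\le\Gamma^{3/4}$.

When $|h|>\Gamma^{3/4}$, Lemma 2(b) shows that in both samples the loss at $\lambda$ exceeds the loss at $\lambda^*$ by at least

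$$ch^2-\tilde O\big(\Gamma\sqrt{|h|}+\Gamma^{1.35}+\Gamma^{0.35}|h|\big)\ge c\,\Gamma^{3/2}.$$

Values above $\bar\lambda$ are excluded by Lemma 2(a). Thus the new minimizer lies in the window, and (6) gives $\Gamma^{s'}=\Gamma+\tilde O(\Gamma^{3/4})$. Finally, $\eta^{3/2}\Gamma=o(\Gamma^{3/2})$ because $\Gamma\ge w\ge\eta^4$. ■

Call $u$ *downhill* if $G^Tu\le-\Gamma/(2\sqrt d)$. A downhill direction exists whenever $\Gamma\ge2$.

A *standard bump* has sign $+$ and the trapezoidal profile $\chi_0$, which equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. By the definition of $b$ and (9), there are constants $\epsilon_0>0$ and $C_0\ge1$ such that, whenever $|\gamma(t,\lambda_1)-m|\le\epsilon_0w$,

$$b(\gamma(t,\lambda_1))=u,\qquad b(\gamma(t,\lambda))=0\ \text{ for }|\lambda-\lambda_1|\ge C_0w. \tag{11}$$

Centers will be taken from $\mathbb Z^d$ or from the *$w$-lattice* $(\epsilon_0w/\sqrt d)\mathbb Z^d$. There are polynomially many of them, so negligible errors can be summed over centers.

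### 3.3 Bounds on Near Ties

The next two proofs follow one plan. We favor a near minimizer by a bump, and observe that the center of the bump can be recovered approximately from the perturbed data.

**Proposition 5** *For $k\ge1$, $P(R_t\ge k)\le\eta^3k^{-1/2}+\mathrm{negl}$.*

**Proof** Put $w=k/(2C_0)$. The claim is trivial if $w<\eta^4$, and follows from (8) if $w>n^{0.4}$. Otherwise, for $m$ in the $w$-lattice, let $E(m,u)$ be the event that the data are regular, $R_t\ge k$, $u$ is downhill and $|\gamma_t^*-m|\le\epsilon_0w$. Perturb by the standard bump with these parameters. By (8), Lemma 4 applies to every $\omega_s\in E(m,u)$.

Suppose $\omega_s\in E(m,u)$ and $r=s'-s>0$. By (10) and (11),

$$\min V^{s'}\le\min V^s-cr\Gamma+\tilde O(\Gamma\sqrt r),$$

whereas $V^{s'}\ge\min V^s-\tilde O(\Gamma\sqrt r)$ at the points of the window where $b=0$. This has two consequences.

First, if also $\omega_{s'}\in E(m,u)$, then $M^{s'}$ contains a point at distance at least $C_0w$ from its minimizer. There $b=0$. So $cr\le2\eta+\tilde O(\sqrt r)$, and $r=O(\eta)$.

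Second, if $s\le\sqrt w$ and $\bar s=\lceil2\sqrt w\rceil$, then the minimizer for $\omega_{\bar s}$ has $b\ne0$. So its fit lies within $Cw$ of $m$.

Therefore, w.o.p.,

$$\sum_{0\le s\le\sqrt w}1\{\omega_s\in E(m,u)\}\le C\eta\,1\{|\gamma_t^*(\omega_{\bar s})-m|\le Cw\}.$$

Take expectations and apply Lemma 3 on both sides:

$$\sqrt w\,P(E(m,u))\le n^{o(1)}\eta\,P(|\gamma_t^*-m|\le Cw)+\mathrm{negl}.$$

The probabilities on the right sum to $O(1)$ over $m$ and $u$. ■

**Proposition 6** *W.o.p., $M_t$ can be covered by $\eta^{4d+6}$ closed intervals of unit length.*

**Proof** Put $w=\eta^4$ and $s=\lceil\eta^2\rceil$. Let $\nu$ be the largest size of a $2C_0w$-separated subset of $M_t$. Fix $q\ge2$. For $\mathbf m\in(\mathbb Z^d)^q$, let $E(\mathbf m,u)$ be the event that the data are regular, $u$ is downhill, and there are $2C_0w$-separated $\lambda_1,\dots,\lambda_q\in M_t$ with $|\gamma(t,\lambda_j)-m_j|\le\sqrt d$.

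Perturb by the sum of the $q$ standard bumps with centers $m_j$ and direction $u$. On $E(\mathbf m,u)$, Lemma 4 applies by (8). By (5) and (11),

$$b(\gamma(t,\lambda))=\chi_0\big((\lambda-\lambda_j)/w\big)u+\tilde O(w^{-1/2})\quad\text{if }|\lambda-\lambda_j|<C_0w,$$

and $b=0$ elsewhere on the path. By (10), up to errors $\tilde O(\eta\Gamma)$, the new loss is at least $\min V+sG^Tu$ everywhere, equals this value at each $\lambda_j$, and is at least $\min V$ where $b=0$.

It follows that $M^s(\eta^{3/2})$ contains every $\lambda_j$ and lies within $C_0w$ of these points. Thus, outside a negligible event, $\omega_s$ belongs to the event $E'(\mathbf m)$ that $\gamma(t,M_t(\eta^{3/2}))$ is within Hausdorff distance $Cw$ of $\{m_1,\dots,m_q\}$.

A data set belongs to at most $C_qw^{dq}$ of the events $E'(\mathbf m)$. By Lemma 3,

$$\mathbb E\Big[\binom\nu q1\{\text{regular}\}\Big]\le\sum_{\mathbf m,u}P(E(\mathbf m,u))\le n^{o(1)}w^{dq}.$$

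Hence $P(\nu\ge\eta w^d)\le n^{o(1)}\eta^{-q}$ for every $q$. Finally, $M_t$ is covered by $\nu$ intervals of length $4C_0w$. ■

## 4. Counting the Jumps

Two things remain to be shown. A near tie does not produce many jumps, and near ties occur and are reversed often enough. From now on the reference levels $t$ are half-integers in $nI$.

### 4.1 The Path over a Short Range of Quantiles

We use cylindrical algebraic decomposition in the following form (Basu et al., 2006, Chapter 11). Suppose the graph of a real function is defined by a first-order formula involving $q$ polynomials, with bounded degrees and a bounded number of variables. Then it is a union of $q^{O(1)}$ points and continuous algebraic arcs of bounded degree, and hence of $q^{O(1)}$ points and continuous monotone arcs. Le et al. (2026) use such formulas to describe tuning by validation.

**Lemma 7** *W.o.p., on every range $|t'-t|\le1$, the function $\lambda_{t'}^*$ and each coordinate of $\gamma_{t'}^*$ consist of $\eta^{O(1)}$ continuous monotone pieces.*

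**Proof** By Lemma 2(c), Proposition 6 and (5), all the $\gamma_{t'}^*$ lie in a union $\mathcal U$ of $\eta^{O(1)}$ open balls of radius $\tilde O(1)$. Each ball meets $\tilde O(1)$ training and validation hyperplanes. On $\mathcal U$, both objectives are therefore piecewise polynomial in $(t',\lambda,\gamma)$, with degree at most three and $\eta^{O(1)}$ pieces.

By convexity, a point of $\mathcal U$ solves (1) exactly when it minimizes the training objective over $\mathcal U$. Among the resulting pairs $(\lambda,\gamma)$, the solution of (2) is the one with least validation loss, and then least $\lambda$. This is a formula of the required kind. ■

### 4.2 Creating and Reversing Near Ties

To obtain concentration later, we prove the lower bound conditionally on coarse information. Divide $nI$ into $\lfloor n^{0.49}\rfloor$ equal *blocks*, with end points $t_0<t_1<\cdots$. Let $\mathcal T$ be the set of half-integers in the middle thirds of the blocks. Let $\mathcal F$ be generated by the validation sample, the $x_i$, and all the indicators $1\{ny_i\le z_i^T\gamma_{t_j}\}$.

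For $t\in\mathcal T$, A3 gives $|z^T(\gamma_{t_j}-\gamma_t)|\ge cn^{0.51}$. So every bump at level $t$ vanishes at $y=z^T\gamma_{t_j}/n$. Consequently, our perturbations do not change whether an event of $\mathcal F$ occurs.

Call a block *active* if $\lambda^0\ge n^{0.45}$ and $|e_1^T\Delta|\ge2\sqrt n/\eta$ at its left end point. This is determined by $\mathcal F$. By Lemma 2(d), on regular data every level in an active block satisfies

$$\lambda_t^*\ge n^{0.4},\qquad\Gamma_t\ge\sqrt n/\eta. \tag{12}$$

Lemma 4 then applies to all widths up to $n^{1/3}$. Put $T=\lceil\eta^4\rceil$ and $Z_t=|\lambda_{t+T}^*-\lambda_t^*|$.

**Proposition 8** *Let $t\in\mathcal T$ and $\eta^{12}\le k\le n^{1/3}\eta^{-2}$. If $B\in\mathcal F$ is an event on which the block of $t$ is active, then*

$$\mathbb E[1_B\min(Z_t,k)]\ge\eta^{-O(1)}\sqrt k\,P(B)-\mathrm{negl}.$$

**Proof** *Step 1: there is a competitor within reach.* Let $h_j=2^{-j}k$ for $1\le j\le j_0=\lfloor\log_2\eta\rfloor$. For $m\in\mathbb Z^d$ and either sign, consider

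$$\sum_{j\le j_0}h_j^{-1/2}\{W(m\pm h_jv)-W(m)\}. \tag{13}$$

This is a sum over the observations of independent centered vectors bounded by $C\eta^{-5}$. Its total variance is at most $C\sum_{j,j'}\min(h_j,h_{j'})/\sqrt{h_jh_{j'}}\le Cj_0$. So w.o.p. its norm is at most $C\ell^{0.6}\sqrt{j_0}$ for all $|m|\le n^2$.

On $B$, with regular data, take $m$ nearest to $\gamma_t^*$ and choose the sign so that $\pm G^Tv\le0$. By (12), the points $\lambda_t^*\pm h_j$ are feasible and $h_j^2=o(\Gamma\sqrt{h_j})$. In (7), replacing $\gamma,\gamma'$ by $m,m\pm h_jv$ changes the increment of $W$ by $\tilde O(h_j^{1/4})$. Divide (7) by $\Gamma\sqrt{h_j}$ and average over $j$. The bound on (13) shows that, for some $j$, the point $\lambda_1=\lambda_t^*\pm h_j$ satisfies

$$V_t(\lambda_1)\le\min V_t+C\ell^{0.1}\Gamma\sqrt{h_j}. \tag{14}$$

*Step 2: creating a near tie.* Fix $j$ and put $w=h_j/(2C_0)$. For $m$ in the $w$-lattice, let $E(j,m,u)\subset B$ be the event that the data are regular, $u$ is downhill, and some $\lambda_1=\lambda_t^*\pm h_j$ satisfies (14) and $|\gamma(t,\lambda_1)-m|\le\epsilon_0w$. These events cover $B$ up to negligible probability.

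Apply the standard bump, with $s$ running up to $\bar s=\lfloor\ell^{0.2}\sqrt w\rfloor$, and let $\mu_s$ be the minimizer for $\omega_s$. On $E(j,m,u)$, equations (10), (11) and (14) give $V^{\bar s}(\lambda_1)\le\min V-c\bar s\Gamma$. No point with $b=0$ does as well, so $|\mu_{\bar s}-\lambda_1|\le h_j/2$.

Thus $\min(|\mu_s-\lambda_1|,h_j)$ falls by at least $h_j/2\ge w$ in total. By (10) with $r=1$, we have $\mu_{s-1}\in M^s$, so the fall at step $s$ is at most $\min(R^s,k)$. A fall occurs only if $|\mu_s-\lambda_1|<h_j$. Hence, outside a negligible event,

$$w\,1_{E(j,m,u)}\le\sum_{s=1}^{\bar s}\big[1_B\min(R_t,k)\,1\{|\gamma_t^*-m|\le Cw\}\big](\omega_s).$$

Divide by $w$, take expectations, apply Lemma 3, and sum over $m,u,j$. Since $w\ge ck/\eta$, we get

$$\mathbb E[1_B\min(R_t,k)]\ge n^{-o(1)}\sqrt{k/\eta}\,P(B)-\mathrm{negl}. \tag{15}$$

As $\sqrt{k/\eta}\ge\eta^{5.5}$, this remains true if the expectation is restricted to $R_t\ge\eta^5$.

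*Step 3: reversing the tie.* We need a perturbation which acts at one quantile and cancels at another. By A3 there are $c_1,C_1>0$ with $\pm z^Ta/z^Tv\in[c_1,C_1]$ on $\mathcal A_\pm$. Let $\chi_1$ be a profile which equals 1 on $[c_1,C_1]$ and vanishes on the negative half-line.

A *dipole* with center $m$ and direction $u$ is the sum of two bumps with center $m$, width $T$ and profile $\chi_1$. One has sign $+$ and direction $u$, and the other has sign $-$ and direction $-u$. Its field satisfies

$$b(m+hv)=0\ \text{ for all }h,\qquad b(m+Ta)=u,\qquad b(m-Ta)=-u. \tag{16}$$

Suppose that $B$ holds, the data are regular and $R_t\ge\eta^5$. Put $t'=t+T$ and $\lambda_2=\lambda_{t'}^*$. Choose $\lambda_1\in M_t$ with $|\lambda_1-\lambda_2|\ge R_t/2$, and directions $u_1,u_2$ downhill at $t,t'$ respectively. Let $m_1,m_2\in\mathbb Z^d$ be nearest to $\gamma(t',\lambda_1)$ and $\gamma(t,\lambda_2)$ respectively. Partition the event according to $(m_1,m_2,u_1,u_2)$. On each part, perturb by the dipoles $(m_1,-u_1)$ and $(m_2,u_2)$, with $s=\lceil\eta^2\rceil$.

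By (5), (9) and (16), the following statements hold up to errors $\tilde O(T^{-1/2})$. The first field vanishes along the path at level $t'$. At level $t$ it equals $u_1$ at $\lambda_1$, and vanishes for $|\lambda-\lambda_1|\ge CT$. The second field vanishes along the path at level $t$. At level $t'$ it equals $u_2$ at $\lambda_2$, and vanishes for $|\lambda-\lambda_2|\ge CT$.

By (10), at each level the loss at the favored point falls by at least $c\eta^2\Gamma$, while beyond distance $CT$ from it the loss changes by $\tilde O(\eta\Gamma)$ within the window. The new minimizers at $t$ and $t'$ are therefore within $CT$ of $\lambda_1$ and $\lambda_2$. So $Z_t^s\ge R_t/3$, and $m_1,m_2$ are within $CT$ of the two new optimal fits.

A data set has this last property for $O(T^{2d})$ pairs of centers. Applying Lemma 3 and summing over the partition gives

$$\mathbb E[1_B\min(R_t,k)1\{R_t\ge\eta^5\}]\le n^{o(1)}T^{2d}\,\mathbb E[1_B\min(Z_t,k)]+\mathrm{negl}.$$

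Together with (15), this proves the claim. ■

### 4.3 The Number and Size of the Jumps

Let $\Omega_n$ be the event that $\lambda^*(\tau)\ge\sqrt n/\log n$ for some $\tau\in I$. A lower bound needs a condition of this kind. If $\lambda_t^0\le-\sqrt n/\ell$, the linear term in (7) forces $\lambda_t^*=\tilde O(1)$, which leaves no room for large jumps.

**Theorem 9** *Assume A1–A3 and fix $\varepsilon>0$. With probability tending to one, the following hold on $I$.*

*(a) The function $\lambda^*$ has at most $n^{1+\varepsilon}$ jumps, none larger than $n^{1/3}(\log n)^C$, and*

$$J_n(k)\le n^{1+\varepsilon}k^{-1/2}\qquad\text{for all }k\ge1.$$

*(b) If $\Omega_n$ occurs, then*

$$J_n(k)\ge n^{1-\varepsilon}k^{-1/2}\qquad\text{for all }1\le k\le n^{1/3-\varepsilon}.$$

*Moreover, $\liminf P(\Omega_n)\ge1/2$.*

**Proof** We take $\delta$ small in terms of $\varepsilon$ and $d$.

(a) Apply Proposition 5 and Markov's inequality to each dyadic $k\le n$, and recall that $R_t=\tilde O(n^{1/3})$. With probability tending to one, for all $k\ge1$,

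$$\#\{t:R_t\ge k\}\le\eta^4nk^{-1/2},\qquad\text{and so}\qquad\sum_t\min(R_t,k)\le C\eta^4n\sqrt k. \tag{17}$$

By Lemma 7 there are $\eta^{O(1)}$ jumps in $(t-1,t+1)$. By Lemma 2(c) each has size at most $R_t$. This proves (a).

(b) Let $B_0\in\mathcal F$ be the event that at least a fraction $1/\eta$ of the blocks are active. We first show that $P(\Omega_n\setminus B_0)\to0$. On $\Omega_n$, with regular data, Lemma 2(d) and the bound on the increments of $\lambda^0$ give $\lambda^0\ge n^{0.45}$ on an interval of length $n\ell^{-C}$. Also, $e_1^T\Delta_t$ is the difference of a binomial$(n,\tau)$ variable and an independent variable, up to sign. So each block fails the second requirement for being active with probability $O(1/\eta)$. Markov's inequality gives the claim.

For $k''$ in the range of Proposition 8, let $Z=\sum_{t\in\mathcal T}\min(Z_t,k'')$. For any $B\in\mathcal F$ contained in $B_0$, apply that proposition to the part of $B$ on which the block of $t$ is active, and sum over $t$:

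$$\mathbb E[1_BZ]\ge\eta^{-O(1)}n\sqrt{k''}\,P(B)-\mathrm{negl}.$$

Take $B$ to be the part of $B_0$ where $\mathbb E[Z|\mathcal F]$ is less than half the coefficient of $P(B)$. Then $P(B)$ is negligible. So on $B_0$, outside a negligible event, $\mathbb E[Z|\mathcal F]\ge\eta^{-O(1)}n\sqrt{k''}$.

Given $\mathcal F$, the training responses are independent. Group them according to the position of $ny_i$ among the increasing numbers $z_i^T\gamma_{t_j}$. There is one group for each block, and two outer groups. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds the conditional variance of $Z$ by half the sum of the expected squared changes caused by redrawing one group.

Suppose both versions of the data are regular, and let $t\in\mathcal T$ lie in a block other than that of the redrawn group. On the ball of radius $n^{0.505}$ around $\gamma_t$, the redrawn residuals keep their signs, so each training objective changes by a constant. By Lemmas 1 and 2(a), $Z_t$ is unchanged. Hence $Z$ changes by $O(n^{0.51}k'')$, and

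$$\mathbb E\operatorname{Var}(Z|\mathcal F)=O\big(n^{1.51}(k'')^2\big).$$

Since $k''\le n^{1/3}$, Chebyshev's inequality gives $Z\ge\eta^{-O(1)}n\sqrt{k''}$ on $B_0$, except with probability $O(n^{-0.1})$. We may therefore assume this for all dyadic $k''$ in the range.

Given $k$, put $Q=(T+1)\eta^{4d+6}$ and $k'=3Qk$. Since $Z_t\le R_t+\dots+R_{t+T-1}$, (17) gives $\sum_t\min(Z_t,k')\le CT\eta^4n\sqrt{k'}$. Choose a dyadic $k''=\eta^{O(1)}k'$ so large that this is at most $Z/2$. For $k\le n^{1/3-\varepsilon}$ and small $\delta$, this $k''$ is in the allowed range. Then

$$\#\{t\in\mathcal T:Z_t\ge k'\}\ge\frac Z{2k''}\ge\eta^{-O(1)}nk^{-1/2}.$$

By Lemma 2(c) and Proposition 6, the values of $\lambda^*$ on $[t,t+T]$ are covered by $Q$ unit intervals. If $Z_t\ge3Qk$, an uncovered interval of length at least $k$ separates the initial and final values, and $\lambda^*$ must jump over it. Each jump is counted for at most $T+1$ values of $t$, which proves (b).

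Finally, at a given level, $\lambda_t^0$ is a centered sum of independent bounded variables, with variance of order $n$. The central limit theorem gives $P(\lambda_t^0\ge2\sqrt n/\ell)\to1/2$, and Lemma 2(d) completes the proof. ■

## 5. Extensions

We now draw the consequences for the fitted quantiles, remove the upper limit on $N$, and evaluate $P(\Omega_n)$ in an example.

### 5.1 Quantile Crossings Caused by Cross Validation

A jump moves the fit in the direction $v$, and $z^Tv$ takes both signs. Every large jump is therefore a quantile crossing for some $x$. Define the *total decrease* $\mathcal C_n$ as the negative variation of $\tau\mapsto f^*(\tau)(x)$ on $I$, averaged over the distribution of $X$. It is zero for a proper conditional quantile function.

**Corollary 10** *With probability tending to one, $\mathcal C_n\le n^{1/6+\varepsilon}$, and $\mathcal C_n\ge n^{1/6-\varepsilon}$ if $\Omega_n$ occurs. If instead one value $\lambda\le\bar\lambda$, possibly chosen from the data, is used at all quantiles, the total decrease is $\tilde O(1)$ w.o.p.*

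**Proof** The fits are bounded on regular data, so the negative variation is half the total variation, up to $O(1)$. By A1, $\mathbb E|z^T\xi|$ is comparable to $|\xi|$. It is thus enough to estimate the total variation of $\gamma^*/n$.

By Lemma 7 and (5), this is at most $\eta^{O(1)}\sum_t(1+R_t)/n$. By (8) and (17), that is at most $\eta^{O(1)}n^{1/6}$.

For the lower bound, use Theorem 9 with $\varepsilon/2$ and $k=n^{1/3-\varepsilon/2}$. By (5), each jump counted by $J_n(k)$ contributes at least $ck/n$. The total is at least $cn^{1/6-3\varepsilon/4}$.

For a common $\lambda$, the fit stays in a single ball of radius $\tilde O(1)$ while $|t'-t|\le1$. The argument of Lemma 7 then gives $\tilde O(1)$ monotone pieces there, simultaneously for all $\lambda\le\bar\lambda$. Sum over $t$ and divide by $n$. ■

The divergence occurs even though, by Lemmas 1 and 2, $f^*$ is uniformly within $\tilde O(n^{-1/2})$ of a function strictly increasing in $\tau$. We can also say how far the crossings reach.

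**Corollary 11** *W.o.p., $f^*(\tau')(x)>f^*(\tau)(x)$ for all $x$ whenever $\tau'-\tau\ge n^{-2/3}\ell^C$. For a common $\lambda\le\bar\lambda$, a distance of $\ell^C/n$ suffices. Conversely, with probability tending to one, if $\Omega_n$ occurs then there are levels with $\tau'-\tau\ge n^{-2/3-\varepsilon}$ such that $f^*(\tau')(x)<f^*(\tau)(x)$ on a set of $x$ of probability at least $c$.*

**Proof** For $0<t'-t\le\sqrt n$, equation (5), A3 and Lemma 2(d) give

$$z^T(\gamma_{t'}^*-\gamma_t^*)\ge c(t'-t)-\tilde O(n^{1/3}).$$

For a common $\lambda$ the error term is $\tilde O(\sqrt{1+t'-t})$. Larger distances follow by subdivision.

For the converse, we may assume $\varepsilon<1/3$. Take a jump of size at least $k=n^{1/3-\varepsilon/2}$, and two levels next to it whose values of $\lambda^*$ differ by at least $2k/3$. Take a third level at distance about $2n^{1/3-\varepsilon}$ from them in $t$. Its value of $\lambda^*$ differs from one of the first two by some $h$ with $|h|\ge k/3$. By (5), the two values of $\gamma^*$ differ by $hv+o(|h|)$. The fits are therefore in the wrong order on $\mathcal A_+$ or on $\mathcal A_-$. ■

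This gives a simple remedy. Cross validate on a grid of spacing $n^{-2/3}\ell^C$, and interpolate the fits linearly. W.o.p. the result never crosses. By (5) and Lemma 2(d) it differs from the exact path by $\tilde O(n^{-2/3})$, which is much less than the statistical error.

### 5.2 Larger Validation Samples

The bound $N\le Cn$ was used only in Lemma 7, to count validation hyperplanes. That lemma does not enter any lower bound. The lower bounds in Theorem 9 and Corollaries 10 and 11 therefore hold for every $N\ge cn$. The jumps come from the roughness of the training path, and more validation data do not remove them.

### 5.3 The Location Model

Suppose $Y=z^T\beta+e$ with $D\beta\ne0$, where $e$ is independent of $X$ and has a positive Lipschitz density. Let $\Sigma=\mathbb Ezz^T$ and $\rho=\beta^TD\Sigma^{-1}D\beta$. Then $\lambda_t^0=\beta^TD\Sigma^{-1}\Delta_t/\rho$. By the central limit theorem, the finite-dimensional distributions of

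$$\sqrt{\frac{\rho}{n(1+n/N)}}\;\lambda^0_{n\tau}$$

converge to those of a standard Brownian bridge $\mathbb B(\tau)$. Hence $\liminf P(\Omega_n)\ge P(\sup_I\mathbb B>0)$, which tends to one as $I$ increases to $(0,1)$.

By Lemma 2(d), the selected penalty behaves to first order like the positive part of a Brownian bridge, whatever the noise density. This limit is continuous, so the jumps and the divergence of $\mathcal C_n$ are invisible to first-order asymptotics.

## 6. Conclusions and Future Work

The cross validated path of KQR has about $n$ jumps. Their sizes follow a square-root tail law with a cube-root cutoff. The largest ones make the total decrease of the estimated quantile function grow like $n^{1/6}$, and extend quantile crossing to levels $n^{-2/3}$ apart. These exponents do not depend on the rank of the kernel, the design or the noise, within A1–A3.

Our bounds match up to factors $n^{o(1)}$, and it would be interesting to remove these and identify the constants. The proofs also require fixed rank, since they sum over lattices in $\mathbb R^d$. They do not cover the Gaussian kernel used in the experiments of Rosset (2009), where the effective dimension grows with $n$ and may change the cutoff.
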